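# Hierarchical Mixtures-of-Experts with a Misspecified Response Distribution: Consistency and Worst-Case Rates of the Maximum Likelihood Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchical mixtures-of-experts (HME) with logistic gates and one-parameter exponential family experts, when the response need not follow that family or any mixture of it. The predictor lies in $[0,1]^s$. The likelihood of $n$ observations is maximized over all trees with at most $m$ experts, without parameter bounds, and the experts' predictions are clipped to an interval.

With a data-chosen interval, the fitted mean is consistent in mean square for every distribution with finite variance and finite expected deviance, provided $m\to\infty$ and $m\log n/n\to0$. Convergence can nevertheless be extremely slow. For bounded responses with Lipschitz means, the best of the fits of sizes $1,\dots,m$ has worst-case mean square error of exact order $1/\log\log m$, if $s\ge2$, $n\ge m^2$ and the range of the response permits overdispersion. Least squares on the same networks has a polynomial rate. For normal experts, $s\ge2$, and conditional laws on $[-3,3]$ that are $\alpha$-Hölder in Hellinger distance ($\alpha\le1$), the worst-case large-sample error of the fit of size $m$ is $m^{-2\alpha/s}$ up to logarithms, even when the true mean is zero.

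## 1 Introduction

The mixtures-of-experts model of Jacobs, Jordan, Nowlan and Hinton (1991) and its hierarchical version, due to Jordan and Jacobs (1994), combine generalized linear models through weights that depend on the predictor. Jiang and Tanner (1998, 1999) gave a justification for fitting them by maximum likelihood. They assume that the response follows the experts' exponential family, with a twice differentiable mean. Under regularity conditions, the best fit with at most $m$ experts then has large-sample mean square error $O(m^{-4/s})$. Mendes and Jiang (2012) obtained estimation rates under the same distributional assumption.

A single generalized linear model does not need this assumption. If its mean is correctly specified, the likelihood recovers that mean whatever the response distribution [Wedderburn (1974), Gourieroux, Monfort and Trognon (1984)]. This is why Poisson regression can be applied to overdispersed counts. We ask whether HME has the same robustness, and at what rate.

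Denseness results do not answer the question. Normal experts with free variances approximate very general conditional densities [Norets (2010)], but mixtures of a one-parameter family do not. The fitted density can therefore stay wrong as $m\to\infty$. The least squares theory of Zeevi, Meir and Maiorov (1998) and the recent oracle bounds of He et al. (2026) concern other estimators. Seitzer et al. (2022) observed poor mean fits when heteroscedastic neural networks are trained by likelihood. We know of no corresponding consistency or rate theory for HME.

We show that consistency of the clipped mean survives under moment conditions alone (Theorem 1), while polynomial rates do not (Theorem 2). The likelihood uses its experts to describe the shape of the response distribution, and accepts a wrong mean in exchange for a better shape. A wrong mean can always be repaired by a polynomially larger network, with a gain in likelihood. When $s\ge2$, a polynomial enlargement can also be necessary. The sizes up to $m$ contain only about $\log\log m$ successive enlargements, and this determines the rate. Theorem 3 shows that the exchange also occurs for Hölder continuous conditional laws.

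Two earlier ideas underlie the upper bounds. Without predictors, the nonparametric maximum likelihood mixture of an exponential family reproduces the sample mean [see Lindsay (1995)]. Our Lemma 3 is a quantitative form of this fact, obtained from the EM inequality of Dempster, Laird and Rubin (1977). Telescoping the optimal loss over network sizes is the method used by Błasiok et al. (2024) for multicalibration, where repair has an additive cost in size. They also prove a matching lower bound for juntas.

## 2 Notation and Definitions

### 2.1 The Target and the Exponential Family

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with law $P$ and empirical law $P_n$. The predictor has an arbitrary distribution on $\Omega=[0,1]^s$. The target is $\mu(x)=E(Y\mid X=x)$, and $\|\cdot\|$ is the norm of $L_2(P)$.

The experts have densities $e^{\theta y-b(\theta)}$ with respect to a nondegenerate measure with support $A\subset\Re$. We assume that the natural parameter space is open. The mean $u=b'(\theta)$ then ranges over the interior $M$ of the convex hull of $A$ [Brown (1986)]. The variance function $V(u)$ is bounded on bounded subsets of $M$, since the second moment about a finite end point of $M$ is monotone in $\theta$.

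Let $\mathcal Y$ consist of $M$ and those of its end points that are atoms. For $y\in\mathcal Y$ and $u\in M$, put
$$d(y,u)=\int_u^y\frac{y-v}{V(v)}\,dv,\qquad \pi(u,y)=e^{-d(y,u)}\in(0,1].$$
Thus $d$ is half the deviance, and $\pi(u,y)$ is the density with mean $u$ up to a factor depending only on $y$. The function $\pi(\cdot,y)$ increases up to $y$ and then decreases. It extends continuously to the closure $\bar M\subset[-\infty,\infty]$, with $\pi(e,y)=1\{y=e\}$ at an end point $e$. For a law $H$ on $\bar M$, write $f_H(y)=\int\pi(u,y)\,dH(u)$.

Fix any $u_0\in M$. A *range* is a compact interval $I=[y_-,y_+]\subset\mathcal Y$ with $u_0$ in its interior. The nearest point of $I$ to $u$ is denoted by $T_Iu$.

### 2.2 The Family of HME Models

A network is a finite rooted tree whose inner nodes have at least two children. Each edge carries an affine score $a(x)$, and a node selects a child with probability proportional to $e^{a(x)}$. Let $g_J(x)$ be the probability of reaching leaf $J$. That leaf carries an expert with mean $u_J(x)=\psi(h_J(x))$, where $h_J$ is affine. The inverse link $\psi:\Re\to M$ is an increasing real-analytic bijection.

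Writing $\langle u\rangle$ for the unit mass at $u$, we describe the network by its mixing law $G_x=\sum_Jg_J(x)\langle u_J(x)\rangle$. Its likelihood and clipped mean are
$$f_G(x,y)=f_{G_x}(y),\qquad \mu_{G,I}(x)=\sum_Jg_J(x)\,T_Iu_J(x).$$
For binomial experts with their full range, clipping has no effect. Let $\Pi_k$ be the set of all networks with at most $k$ leaves. Neither the depth nor the parameters are restricted.

### 2.3 Method of Fitting

The supremum of the likelihood need not be attained. We let $\hat G_k\in\Pi_k$ be any measurable choice with
$$P_n\log f_{\hat G_k}\ge\sup_{G\in\Pi_k}P_n\log f_G-1/n,$$
and write $\hat\mu_{k,I}$ for its clipped mean. Every result holds for every such choice. Put
$$r_{n,m}=(m\log n/n)^{1/2}.$$

### 2.4 Technical Definitions

**Definition 1** *(Floored Likelihood).* For $0<\delta<1$, let
$$\ell(G)=E\log\{f_G(X,Y)+\delta\},\qquad L_k=\sup_{G\in\Pi_k}\ell(G),$$
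$$\omega(\delta)=\sqrt\delta+E\big[d(Y,u_0)-\tfrac12\log(1/\delta)\big]_+ .$$

The sequence $L_k$ is nondecreasing and lies between $-Ed(Y,u_0)$ and $\log2$. By bounded convergence, $\ell(G)\le L_k$ also holds when a tree with $k$ leaves uses hard splits along half-spaces, or constant experts in $\bar M$. Indeed, the scores $ta(x)+\sqrt t$ and $0$ give the split $\{a(x)\ge0\}$ at every $x$ as $t\to\infty$. We use such limiting networks as competitors.

**Definition 2** *(Stripe Pattern).* Let $1/\varepsilon\ge2$ be an integer. Divide $[0,1]$ into $j$ equal blocks, and each block into $1/\varepsilon$ equal parts. A stripe pattern of order $j$ is a function $\sigma:[0,1]\to\{0,1\}$ equal to one on exactly one part of each block and zero elsewhere.

## 3 Results and Conditions

**Condition 1** *(Moments).* $Y\in\mathcal Y$ almost surely, $EY^2<\infty$ and $Ed(Y,u_0)<\infty$.

**Condition 2** *(Bounded Response, Lipschitz Mean).* $Y\in I$ almost surely, and $\mu$ is 1-Lipschitz on $\Omega$.

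**Condition 3** *(Room for Overdispersion).* The end points of $I$ belong to $A$, and $(y_+-u)(u-y_-)>V(u)$ for some $u\in(y_-,y_+)$.

**Condition 4** *(Hölder Conditional Law).* $Y\in I$ almost surely, and the Hellinger distance between the conditional laws of $Y$ at $x$ and $x'$ is at most $|x-x'|^\alpha$.

The first theorem makes no assumption on the form of the conditional law or the smoothness of its mean.

**Theorem 1** *(Consistency).* *Suppose Condition 1 holds, $m=m_n\to\infty$ and $r_{n,m}\to0$. Take ranges $I_1\subset I_2\subset\cdots$ with union $\mathcal Y$, and integers $q_n\to\infty$ with $q_n|I_{q_n}|^2r_{n,m}\to0$. Let $\hat q$ minimize $P_n(T_{I_{q_n}}Y-\hat\mu_{m,I_q})^2$ over $q\le q_n$. Then*
$$E\|\hat\mu_{m,I_{\hat q}}-\mu\|^2\to0 .$$
*If $Y$ lies in a known range $I$, then also $E\|\hat\mu_{m,I}-\mu\|^2\to0$.*

The next theorem gives the exact worst-case rate when the size of the network is selected from the data.

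**Theorem 2** *(Worst-Case Rate).* *Fix the family, the link, $s$ and $I$. There are positive constants $c,C,m_0$ such that the following hold for $m\ge m_0$ and $n\ge m^2$.*

*(a) Let $\hat k$ minimize $P_n(Y-\hat\mu_{k,I})^2$ over $k\le m$. Under Condition 2,*
$$E\|\hat\mu_{\hat k,I}-\mu\|^2\le\frac{C}{\log\log m}.$$

*(b) If $s\ge2$ and Condition 3 holds, there is a distribution satisfying Condition 2 for which*
$$E\min_{k\le m}\|\hat\mu_{k,I}-\mu\|^2\ge\frac{c}{\log\log m}.$$
*This distribution depends on $m$. Its predictor is uniform, its response takes at most four values, all in $A$, and its mean is a $C^\infty$ function that does not depend on $m$.*

The last theorem concerns a prescribed size. It shows that the error in the mean is governed by the smoothness of the whole conditional law.

**Theorem 3** *(Rate for Hölder Conditional Laws).* *Take unit-variance normal experts with identity link, $I=[-3,3]$, $s\ge2$ and $0<\alpha\le1$. For all large $m$, every distribution satisfying Condition 4 has*
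$$\limsup_{n\to\infty}E\|\hat\mu_{m,I}-\mu\|^2\le C\,m^{-2\alpha/s}(\log m)^{2\alpha/s}.$$
*For each such $m$, one of these distributions has uniform $X$, $\mu\equiv0$ and*
$$\liminf_{n\to\infty}E\|\hat\mu_{m,I}-\mu\|^2\ge c\,m^{-2\alpha/s}(\log m)^{-2\alpha}.$$
*The positive constants depend only on $s$ and $\alpha$.*

We add three remarks.

(i) For normal experts, and for Poisson experts with $Y\ge0$, Condition 1 reduces to $EY^2<\infty$. Exponential experts also require $E|\log Y|<\infty$. No lower bound on the densities, compact search region or absolutely continuous design is needed.

(ii) Condition 3 holds for unit-variance normal experts when $|I|>2$. It holds for Poisson and binomial$(N)$ experts with $I=[0,N]$, for any integer $N\ge2$. It fails for Bernoulli experts, where a binary response cannot have a misspecified shape.

(iii) Under Condition 2, minimizing $P_n(Y-\mu_{G,I})^2$ over $\Pi_m$ to within $1/n$ gives error $O(m^{-2/s}+r_{n,m})$. This follows from Lemma 1 and piecewise constant approximation. The slow rate in Theorem 2 is therefore caused by the fitting criterion.

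## 4 Proofs

Constants $c,C$ may change from line to line. A subscript marks a dependence that matters in the argument.

### 4.1 Hard Networks and Uniform Convergence

Add an independent standard Gumbel variable to every edge score of $G\in\Pi_k$. At each node follow the largest perturbed score, breaking ties in a fixed order. Let $J(x)$ be the leaf reached, and put $U(x)=u_{J(x)}(x)$. By the random utility representation of logistic probabilities [McFadden (1974)], $U(x)$ has law $G_x$.

We call a realization of $U$ a *hard copy* of $G$. Its leaf regions are at most $k$ disjoint convex sets. They are determined by at most $k^2$ half-spaces, one for each pair of siblings. We also use the fact that $N$ affine functions on $\Re^D$ have at most $(2N+1)^D$ sign patterns.

**Lemma 1** *Let $2\le m\le n$, and let $I\subset I'$ be ranges. With $C$ depending only on $s$,*
$$E\sup_{G\in\Pi_m}|(P_n-P)\log(f_G+\delta)|\le Cr_{n,m}/\delta,$$
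$$E\sup_{G\in\Pi_m}|(P_n-P)(T_{I'}Y-\mu_{G,I})^2|\le C|I'|^2r_{n,m}.$$

*Proof.* Averaging over hard copies gives
$$f_G(x,y)=\int_0^1\Pr\{\pi(U(x),y)>t\}\,dt .$$
Fix $t$ and the sample. There are at most $C^m$ trees, each with at most $3m(s+1)$ parameters. The set $\{h:\pi(\psi(h),Y_i)>t\}$ is an interval. Hence the vector of indicators $1\{\pi(U(X_i),Y_i)>t\}$ is determined by the signs of at most $n(m^2+2m)$ affine functions of the parameters.

There are thus at most $e^{Cm\log n}$ such vectors, and their Rademacher average is at most $Cr_{n,m}$. Averaging over hard copies and integrating in $t$ preserve this bound. The same argument with $1\{U(X_i)>t\}$, $t\in I$, gives $C|I|r_{n,m}$ for the functions $\mu_{G,I}-y_-$. Both claims now follow by symmetrization and the contraction inequality [Boucheron, Lugosi and Massart (2013), Chapter 11]. ∎

Let $G^+=(G+\sqrt\delta\langle u_0\rangle)/(1+\sqrt\delta)$, which has one more expert than $G$. The ratio $(f+\delta)/(f+\sqrt\delta\,\pi)$ is at most $\max(1,\sqrt\delta/\pi)$. Therefore
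$$\log f_{G^+}\ge\log(f_G+\delta)-\sqrt\delta-\big[d(y,u_0)-\tfrac12\log(1/\delta)\big]_+ .\tag{1}$$

**Lemma 2** *There is a random variable $Z\ge0$, with $EZ\le Cr_{n,m}/\delta+\omega(\delta)$, such that $\ell(\hat G_k)\ge L_{k-1}-Z$ for all $2\le k\le m$.*

*Proof.* Let $Z_0$ be the first supremum in Lemma 1, and let $\omega_n$ be the empirical version of $\omega(\delta)$. For $G\in\Pi_{k-1}$, inequality (1) gives
$$\ell(\hat G_k)\ge P_n\log f_{\hat G_k}-Z_0\ge P_n\log f_{G^+}-Z_0-1/n\ge\ell(G)-2Z_0-\omega_n-1/n .$$
Take $Z=2Z_0+\omega_n+1/n$. ∎

### 4.2 Converting Error in the Mean into Likelihood

**Lemma 3** *Let $Y$ satisfy Condition 1, and let $H$ have finitely many atoms, all in $M$. There is $H'$ on $\bar M$, with no more atoms, such that $\Delta=E\log f_{H'}(Y)-E\log f_H(Y)\ge0$ and*
$$\Big|\int T_I\,dH-EY\Big|\le C_I\sqrt\Delta+E|Y-T_IY| .$$

*Proof.* Write $H=\sum w_i\langle u_i\rangle$ and $p_i(y)=w_i\pi(u_i,y)/f_H(y)$. One EM step gives $H'$ with weights $w_i'=Ep_i(Y)$ and atoms $u_i'=E\{Yp_i(Y)\}/w_i'$. By Jensen's inequality,
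$$\log\frac{f_{H'}(y)}{f_H(y)}\ge\sum_ip_i(y)\Big\{\log\frac{w_i'}{w_i}+d(y,u_i)-d(y,u_i')\Big\}.$$
The difference of deviances is affine in $y$, so
$$\Delta\ge\sum_iw_i'\log(w_i'/w_i)+\sum_iw_i'\,d(u_i',u_i).$$
If some $u_i'$ is an end point of $M$, then $Y$ is constant and this conclusion still holds.

Both sums are nonnegative. Pinsker's inequality gives $|\sum(w_i-w_i')T_Iu_i|\le|I|\sqrt\Delta$. With $V_I=\sup_{I\cap M}V$, the definition of $d$ gives $d(y,u)\ge(T_Iy-T_Iu)^2/(2V_I)$. Hence $\sum w_i'|T_Iu_i-T_Iu_i'|\le\sqrt{2V_I\Delta}$. Finally, $\sum w_i'u_i'=EY$, and convexity of the distance to $I$ gives $\sum w_i'|T_Iu_i'-u_i'|\le E|T_IY-Y|$. ∎

Let $\mu_R$ be the conditional mean of $Y$ given the cell containing $X$ in the grid of side $1/R$.

**Lemma 4** *Assume Condition 1. Let $I\subset I'$ be ranges, $G\in\Pi_k$ and $k'\ge C_{I'}(kR)^{2s+1}$. Then*
$$\|\mu_{G,I}-\mu\|\le C_I\Big\{L_{k'}-\ell(G)+2\omega(\delta)+\frac4{\delta\sqrt R}+\frac{P(Y\notin I')}\delta\Big\}^{1/2}+\|Y-T_IY\|+\|\mu-\mu_R\| .$$

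*Proof.* We round the experts, replace the gates by finitely many hard copies, and take an EM step in each resulting cell.

Write $I'=[z_-,z_+]$. Divide $[z_-,u_0]$ into at most $C_{I'}R$ intervals, on each of which $v+d(z_-,v)$ increases by at most $1/R$. For $u\le u_0$, let $\rho(u)$ be the right end of the first interval containing $T_{I'}u$. Define $\rho$ symmetrically for $u\ge u_0$. Then $\rho:M\to M$ is nondecreasing and $|\rho(u)-T_{I'}u|\le1/R$.

For $y\in I'$, replacing $u$ by $T_{I'}u$ does not increase $d(y,u)$. Also $\partial_vd(z_+,v)\le\partial_vd(y,v)\le\partial_vd(z_-,v)$. Consequently $\pi(\rho(u),y)\ge e^{-1/R}\pi(u,y)$. The image $G^\rho$ of $G$ under $\rho$ therefore satisfies
$$\ell(G^\rho)\ge\ell(G)-1/R-P(Y\notin I')/\delta,\qquad |\mu_{G^\rho,I}-\mu_{G,I}|\le1/R .$$

Next use Maurey's sampling argument. Take independent hard copies $U_1,\dots,U_R$ and set $F_x=R^{-1}\sum_i\langle\rho(U_i(x))\rangle$. A variance calculation gives a realization with
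$$\|f_F-f_{G^\rho}\|^2+|I|^{-2}\|\mu_{F,I}-\mu_{G^\rho,I}\|^2\le1/R .$$
By (1), $E\log f_{F^+}\ge\ell(G^\rho)-1/(\delta\sqrt R)-\omega(\delta)$. Moreover,
$$\|\mu_{F^+,I}-\mu_{G,I}\|\le C_I(R^{-1/2}+\sqrt\delta).\tag{2}$$

The hard copies, the rounding thresholds of their experts and the grid involve at most $C_{I'}k^2R^2$ half-spaces. These divide $\Omega$ into at most $C_{I'}(kR)^{2s}$ cells, and $F^+_x$ is constant on each cell. Apply Lemma 3 to the conditional law of $Y$ in each cell of positive probability.

The resulting mixtures form a limiting network with at most $k'$ leaves. To build it, split successively along the half-spaces whenever both parts are nonempty, and place $R+1$ experts below each cell. Thus the average gain is at most $L_{k'}-E\log f_{F^+}$.

Take $L_2$ norms in Lemma 3. Because the cells refine the grid, the cellwise mean of $Y$ is within $\|\mu-\mu_R\|$ of $\mu$. The error (2) is absorbed by the slack in the stated braces. ∎

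### 4.3 Proofs of Theorems 1 and 2(a)

*Proof of Theorem 1.* Fix $I=I_q$, $I'\supset I$, $\delta$ and $R$. Since $L_k$ converges, $\sup_{k'}L_{k'}-L_{m-1}\to0$. Lemmas 2 and 4 give
$$\limsup_nE\|\hat\mu_{m,I}-\mu\|^2\le C_I\Big\{\omega(\delta)+\frac1{\delta\sqrt R}+\frac{P(Y\notin I')}\delta\Big\}+3\|Y-T_IY\|^2+3\|\mu-\mu_R\|^2 .$$
Let $R\to\infty$, then $I'\uparrow\mathcal Y$, then $\delta\to0$. We have $\mu_R\to\mu$ because continuous functions are dense in $L_2$, and $\omega(\delta)\to0$ by Condition 1. Hence
$$\limsup_nE\|\hat\mu_{m,I}-\mu\|^2\le3\|Y-T_IY\|^2 .\tag{3}$$
This holds for any range $I$, and proves the last assertion of the theorem.

Put $\mu^{(n)}=E(T_{I_{q_n}}Y\mid X)$, so that $\|\mu^{(n)}-\mu\|\to0$. Summing the second bound of Lemma 1 over the $q_n$ ranges gives, for $q\le q_n$,
$$E\|\hat\mu_{m,I_{\hat q}}-\mu^{(n)}\|^2\le E\|\hat\mu_{m,I_q}-\mu^{(n)}\|^2+Cq_n|I_{q_n}|^2r_{n,m}.$$
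Apply (3) and let $q\to\infty$. ∎

*Proof of Theorem 2(a).* Take $I'=I$, $\delta=1/\log m$ and $R=\lceil\log^4m\rceil$. The deviance $d(\cdot,u_0)$ is bounded on $I$, so $\omega(\delta)=\sqrt\delta$ for large $m$. Since $n\ge m^2$,
$$EZ\le C(\log m)^{-1/2}.\tag{4}$$
Set $k_0=R$ and $k_{i+1}=k_i^{4s+3}$. For large $m$, Lemma 4 applies with $k=k_i+1$ and $k'=k_{i+1}$. Also $\|\mu-\mu_R\|\le\sqrt s/R$. Whenever $k_i<m$, we obtain
$$E\|\hat\mu_{k_i+1,I}-\mu\|^2\le C\{L_{k_{i+1}}-L_{k_i}+(\log m)^{-1/2}\}.$$
There are at least $c\log\log m$ such indices, and the increments of $L$ have a bounded sum. One index therefore gives error at most $C/\log\log m$. By Lemma 1, selecting $\hat k$ adds at most $Cr_{n,m}$. ∎

### 4.4 Interactions That Small Networks Cannot Detect

**Lemma 5** *Fix $\varepsilon$ and $2\le q\le s$. For every $j\ge2$ there are stripe patterns $\sigma_1,\dots,\sigma_q$ of order $j$ with the following property. Put $\chi(x)=\prod_{i\le q}(\sigma_i(x_i)-\varepsilon)$. For every $k\le j^q$, every $G\in\Pi_k$ and every interval $\Lambda$,*
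$$\Big|\int_\Omega\chi(x)\,G_x(\Lambda)\,dx\Big|\le C\Big(\frac{k^{1/q}\log j}{j}\Big)^{1/2}.$$

*Proof.* For a hard copy, $\{x:U(x)\in\Lambda\}$ is a union of at most $k$ disjoint convex sets. After fixing the last $s-q$ coordinates, it suffices to bound $\sum|\int_K\chi|$ over $k$ disjoint convex sets $K\subset[0,1]^q$.

Choose the marked parts of all blocks independently and uniformly. Consider a segment of length $t$ on which, say, $x_1$ varies fastest, and parameterize it by $x_1$. Along it $\chi$ has $O(j)$ jumps. Its integral thus differs by $O(1/j)$ from the Riemann sum over $x_1\in j^{-2}\mathbb Z$.

As a function of the random patterns, this sum is determined by its first and last nodes and by the signs of $O(j^3)$ affine functions of the slopes and intercepts of the segment. All segments together therefore produce at most $j^C$ different sums. Given $\sigma_2,\dots,\sigma_q$, such a sum consists of at most $tj+2$ independent centered block terms, each of size $O(1/j)$. Hoeffding's inequality and a union bound give patterns for which every segment satisfies
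$$\Big|\int_{\rm segment}\chi\Big|\le C\Big\{\frac{(t+1/j)\log j}j\Big\}^{1/2}\le C\Big(\frac{\log j}{jt_0}\Big)^{1/2}(t+t_0),$$
where $t_0=k^{-1/q}\ge1/j$.

Integrate this bound over the chords of $K$ parallel to a diameter. Chord length is concave on the orthogonal projection of $K$. That projection therefore has volume at most $q|K|/\operatorname{diam}K\le q|K|^{1-1/q}$. Hence
$$\Big|\int_K\chi\Big|\le C\Big(\frac{\log j}{jt_0}\Big)^{1/2}\big(|K|+t_0|K|^{1-1/q}\big).$$
Finally, $\sum|K|\le1$ and $\sum|K|^{1-1/q}\le k^{1/q}$. ∎

### 4.5 Proof of Theorem 2(b)

We first construct two response laws with the same mean and different shapes.

**Lemma 6** *Under Condition 3 there are $\mu_0\in(y_-,y_+)$, a number $\eta\ne0$, laws $Q_0,Q_1$ with mean $\mu_0$, each on at most two points of $A\cap I$, and a two-point law $H_1$ on $I$, such that the following hold with $H_0=\langle\mu_0\rangle$.*

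*(a) $D_0(v):=\int\pi(v,y)/\pi(\mu_0,y)\,dQ_0(y)<1$ for all $v\in\bar M\setminus\{\mu_0\}$.*

*(b) The functional $H\mapsto\int\log(f_{H_0}+f_H)\,dQ_1$ is maximized at $H_1$. Every maximizer satisfies $\int T_I\,dH=\mu_0-\eta$.*

*Proof.* Condition 3 implies that $A$ has at least three points. Let $Q$ be the law on $\{y_-,y_+\}$ whose mean is the $u$ of that condition. By compactness, some $H^*$ maximizes $\int\log f_H\,dQ$. For $y\in\{y_-,y_+\}$ put
$$\nu_y=Q\{y\}/f_{H^*}(y),\qquad D(v)=\sum_y\nu_y\pi(v,y).$$
Differentiating toward $\langle v\rangle$ shows that $D\le1$. Since $\int D\,dH^*=1$, equality holds on the support of $H^*$.

If $H^*$ were a point mass, it would be $\langle u\rangle$. Then $D$ would be the ratio of the moment generating function of $Q$ to that of the family member with mean $u$. By overdispersion this ratio exceeds one near the origin, a contradiction. So $D(v_1)=D(v_2)=1$ for some $v_1<v_2$. All points with $D=1$ lie in $I$, by the monotonicity of $\pi$.

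For $v\in M$, differentiation gives
$$\sum_yy\,\nu_y\pi(v,y)=vD(v)+V(v)D'(v).\tag{5}$$
The left side equals $v$ whenever $D(v)=1$, including at an end point of $M$.

The function $D$ is analytic on $M$. It is not constant, since otherwise $e^{b(\theta)}$ would be a sum of two exponentials and $A$ would have two points. Choose $\mu_0\in(v_1,v_2)$ close to a minimizer of $D$ on $[v_1,v_2]$, so that
$$\eta:=V(\mu_0)D'(\mu_0)\ne0,\qquad \mu_0-\eta\in(v_1,v_2).$$
Let $H_1$ be the law on $\{v_1,v_2\}$ with mean $\mu_0-\eta$, and define
$$Q_1\{y\}=\frac{\nu_y\{f_{H_0}(y)+f_{H_1}(y)\}}{D(\mu_0)+1}.$$
This is a probability law, with mean $\mu_0$ by (5). From $\log t\le t-1$,
$$\int\log\frac{f_{H_0}+f_H}{f_{H_0}+f_{H_1}}\,dQ_1\le\frac{\int D\,dH-1}{D(\mu_0)+1}\le0 .$$
Equality throughout requires that $H$ be carried by $\{D=1\}$ and that $f_H(y_\pm)=f_{H_1}(y_\pm)$. Then $\int T_I\,dH=\sum_yy\nu_yf_H(y)=\mu_0-\eta$. This proves (b).

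Let $Q_0$ be the law with mean $\mu_0$ on the nearest points of $A$ on either side of $\mu_0$. It is a point mass if $\mu_0\in A$. For $v\in M\setminus\{\mu_0\}$, the ratio $\pi(v,y)/\pi(\mu_0,y)$ is strictly convex in $y$. On the rest of $A$ it lies strictly above its chord through the support of $Q_0$, or its tangent in the point mass case. Its expectation under the family member with mean $\mu_0$ is one, so $D_0(v)<1$.

At an end point $v$, the ratio is a multiple of $1\{y=v\}$. Either $D_0(v)=0$, or $v$ belongs to the support of $Q_0$ and the same chord argument applies. ∎

Consider four cells indexed by $a,b\in\{0,1\}$, with probabilities $p_ap_b$, where $p_1=\varepsilon$ and $p_0=1-\varepsilon$. Give cell $(0,0)$ the response law $Q_{00}=Q_0$, and give the other cells $Q_{ab}=Q_1$. For an array $\mathbf H=(H_{ab})$ of mixing laws, put
$$\Phi_\delta(\mathbf H)=\sum_{a,b}p_ap_b\int\log(f_{H_{ab}}+\delta)\,dQ_{ab}.$$
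Let $H^\circ_{ab}=(H_a+H_b)/2$. This array is produced by tossing a coin and then inspecting only one of $a$ and $b$.

**Lemma 7** *There are $\varepsilon$, with $1/\varepsilon\ge2$ an integer, and $\gamma>0$ with the following property. Suppose that $\delta\le\gamma$, that $\Phi_\delta(\mathbf H)\ge\Phi_0(\mathbf H^\circ)-\gamma$, and that*
$$|(H_{00}-H_{01}-H_{10}+H_{11})(\Lambda)|\le\gamma\quad\text{for every interval }\Lambda .\tag{6}$$
*Then $\bar H=(H_{01}+H_{10})/2$ satisfies $|\int T_I\,d\bar H-\mu_0|\ge|\eta|/4$.*

*Proof.* Otherwise there are counterexamples with $\varepsilon\to0$ and $\gamma=\varepsilon^2$. Put
$$\Delta_0=\int(1-D_0)\,dH_{00}\ge0,\qquad \Delta_1=\int\log\frac{f_{\bar H}+\delta}{f_{H^\circ_{01}}}\,dQ_1\le C .$$
Use $\log t\le t-1$ in cell $(0,0)$ and concavity in cells $(0,1)$ and $(1,0)$. Cell $(1,1)$ contributes at most $C\varepsilon^2$ to $\Phi_\delta(\mathbf H)-\Phi_0(\mathbf H^\circ)$, because $f_{H_1}(y_\pm)>0$. We get
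$$-(1-\varepsilon)^2\Delta_0+2\varepsilon(1-\varepsilon)\Delta_1\ge-C\varepsilon^2 .$$
Hence $\Delta_0\to0$ and $\liminf\Delta_1\ge0$.

By Lemma 6(a), $H_{00}\to H_0$ weakly on the compact space $\bar M$. Along a subsequence $H_{11}\to H$, and (6) then gives $\bar H\to(H_0+H)/2$. Since $\liminf\Delta_1\ge0$, the law $H$ is a maximizer in Lemma 6(b). Thus $\int T_I\,d\bar H\to\mu_0-\eta/2$, a contradiction. ∎

*The distribution.* Fix $\varepsilon,\gamma$ from Lemma 7. Let $j_1$ be a large constant and set $j_{i+1}=\lfloor j_i^{3/2}\rfloor$. Let $K$ be the first index with $j_K^{9/5}\ge m$. Then $K\le C\log\log m$, and the intervals $[j_i^{6/5},j_i^{9/5}]$, $i\le K$, cover $[j_1^{6/5},m]$.

Take slabs $S_1,\dots,S_K$ perpendicular to the first axis, with widths
$$w_i=(i^{-2}+K^{-1})/8 .$$
Stack those with odd indices in increasing order from the face $x_1=0$. Stack those with even indices in the same way from the face $x_1=1$. Their total width is less than $1/3$.

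Let $X$ be uniform. Identify $S_i$ affinely with $\Omega$, and take the patterns of Lemma 5 with $q=2$ and order $j_i$. On $S_i$, give $Y$ the law $Q_{ab}$ where $(a,b)=(\sigma_1(x_1),\sigma_2(x_2))$.

Outside the slabs, let $Y\in\{y_-,y_+\}$ have mean $\mu_0+\varphi(x)$. Here $\varphi$ is a small fixed $C^\infty$ function, positive on the open ball of radius $1/8$ about the center of $\Omega$ and zero elsewhere. Then $\mu=\mu_0+\varphi$ throughout $\Omega$, and Condition 2 holds.

*Large sizes.* Take $\delta=1/\log m$. By (4), the event $Z\le\gamma/(16K)$ has probability at least $1/2$ for large $m$. Work on this event. Let $k\le m$ lie in $[j^{6/5},j^{9/5}]$, where $j=j_i$, and write $G=\hat G_k$. We build a competitor whose root splits at the inner face of $S_i$.

The outer side consists of $S_i,S_{i-2},S_{i-4},\dots$. On $S_i$ use $\mathbf H^\circ$, which needs $O(j)$ leaves. An earlier slab $S_l$ consists of $O(j_l^2)$ boxes on which the response law $Q$ is constant. On each box use a maximizer of $\int\log(f_H+\delta)\,dQ$. By Carathéodory's theorem, three atoms suffice. On these earlier slabs the competitor is at least as good as $G$. Since $\sum_{l\le i-2}j_l^2\le Cj$, the outer side uses $t\le Cj$ leaves.

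On the inner side, prune $G$ to at most $k-t-2$ leaves. This number is at least $k/2$ if $j_1$ is large. At each step delete the leaf with the smallest $Eg_J(X)$, contracting its parent if only one child remains. No other gate decreases, so the step changes $f_G$ by at most $g_J$. The resulting likelihood $f'$ satisfies
$$E|f'-f_G|\le2(t+2)/k\le Cj^{-1/5}.$$
Add one expert to form $f''=\{f'+\zeta\pi(u_0,y)\}/(1+\zeta)$, with $\zeta=j^{-1/10}$. Since $\pi(u_0,\cdot)$ is bounded below on $I$,
$$\log(f''+\delta)\ge\log(f_G+\delta)-C|f'-f_G|/\zeta-\zeta .$$
The loss on the inner side is thus at most $Cj_i^{-1/10}$. Because $w_i\ge1/(8i^2)$, a sufficiently large $j_1$ makes this at most $\gamma w_i/2$ for every $i$.

The competitor has at most $k-1$ leaves, and $Z\le\gamma w_i/2$. Lemma 2 therefore forces
$$E\{\log(f_G+\delta)\mid X\in S_i\}\ge\Phi_0(\mathbf H^\circ)-\gamma .$$
Let $H_{ab}$ be the average of $G_x$ over the part of $S_i$ where $(\sigma_1,\sigma_2)=(a,b)$. By Jensen's inequality, $\Phi_\delta(\mathbf H)\ge\Phi_0(\mathbf H^\circ)-\gamma$. Furthermore,
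$$E\{\chi\,G_X(\Lambda)\mid X\in S_i\}=\varepsilon^2(1-\varepsilon)^2(H_{00}-H_{01}-H_{10}+H_{11})(\Lambda).$$
Lemma 5 bounds the left side in absolute value by $C(j^{-1/10}\log j)^{1/2}$. So (6) holds when $j_1$ is large.

By Lemma 7, the average of $\mu_{G,I}$ over $S_i\cap\{\sigma_1\ne\sigma_2\}$ differs from $\mu_0$ by at least $|\eta|/4$. Consequently, simultaneously for all $k\in[j_1^{6/5},m]$,
$$\|\hat\mu_{k,I}-\mu\|^2\ge2\varepsilon(1-\varepsilon)w_i\eta^2/16\ge c/K .$$

*Small sizes.* It remains to show that networks with fewer than $j_1^{6/5}$ leaves stay at a positive distance from $\mu$. This distance does not depend on $m$.

Suppose that a sequence of their clipped means converges to $\mu$ in $L_2$. Pass to a subsequence with a common tree. Passing to a further subsequence, each difference of sibling scores and each $h_J$ either converges to an affine function, or tends to $\pm\infty$ off a hyperplane, with constant sign on each side. The clipped means then converge pointwise, off finitely many hyperplanes, to a function that is analytic there.

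But $\mu$ is not analytic at any point of the sphere bounding the support of $\varphi$. For $s\ge2$, finitely many hyperplanes cannot cover a sphere. This contradiction completes the proof. ∎

### 4.6 Proof of Theorem 3

Here $\pi(u,y)=e^{-(y-u)^2/2}$, and we take $u_0=0$.

*Upper bound.* Let $P_x$ be the conditional law of $Y$, and let $F(x)=\max_H\int\log f_H\,dP_x$. A maximizer can be taken on $I$. Apply Lemma 3 to $\hat G_m^+$ at each $x$, and use (1) and Lemma 2. This gives
$$E\|\hat\mu_{m,I}-\mu\|^2\le C\{EF(X)-L_{m-1}+EZ+2\omega(\delta)\}.\tag{7}$$

Let $H,H'$ be maximizers at $x,x'$, and put $g=\log(f_{H'}/f_H)$, which is uniformly bounded on $I$. Optimality gives $\int e^g\,dP_x\le1$ and $\int e^{-g}\,dP_{x'}\le1$. Hence $-\int g\,dP_x\ge c\int g^2\,dP_x$ and $\int g\,dP_{x'}\ge c\int g^2\,dP_{x'}$. Put $\Gamma^2=\int g^2\,d(P_x+P_{x'})$. By the Cauchy–Schwarz inequality and Condition 4,
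$$c\,\Gamma^2\le\int g\,d(P_{x'}-P_x)\le C|x-x'|^\alpha\,\Gamma .$$
It follows that $F(x')-\int\log f_H\,dP_{x'}=\int g\,dP_{x'}\le C|x-x'|^{2\alpha}$.

On each of $R^s$ grid cubes, use the maximizer at the center. As in Ghosal and van der Vaart (2001), replace it by a law on at most $N+1$ points of $I$ with the same first $N$ moments. Taylor expansion of the entire function $\pi(\cdot,y)$ shows that $\log f_H$ changes by $O(e^{-N})$ on $I$. Thus
$$EF(X)-L_{m-1}\le C(R^{-2\alpha}+e^{-N})\quad\text{if }R^s(N+1)\le m-1 .$$
Take $N=\lceil\log m\rceil$ and the largest such $R$. In (7), let $n\to\infty$ and then $\delta\to0$.

*Lower bound: the response laws.* From now on $\eta>0$ is a small constant, chosen last. Constants without a subscript do not depend on it.

Let $\nu\ge0$ be an even function supported within $\eta$ of $\pm2$, with $\sqrt\nu$ smooth. Scale it so that $W(u)=\int\pi(u,y)\nu(y)\,dy$ has maximum one. As $\eta\to0$, $W$ and its derivatives converge uniformly to those of a multiple of $e^{-u^2/2}\cosh2u$. This limit has exactly two maximizers, both nondegenerate and close to $\pm2$. So $W$ has exactly two maximizers $\pm v$, and
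$$B:=-W''(v)\ge c,\qquad 1-W(u)\ge c\min\{1,(|u|-v)^2\}.$$
For small $\xi$ define
$$p_\xi(y)=\sum_\pm\Big(\frac12\mp\frac\xi{2v}\Big)\pi(\xi\pm v,y),\qquad Q^\xi(dy)=p_\xi(y)\,\nu(y-\xi)\,dy .$$
This is a probability law on $I$, and it is $C_\eta$-Lipschitz in $\xi$ for the Hellinger distance. It has mean zero, by the identity
$$\int(y-\xi)\pi(u,y)\nu(y-\xi)\,dy=(u-\xi)W(u-\xi)+W'(u-\xi)=:\Psi_\xi(u).$$

For a mixing law $H$, put $\rho=f_H/p_\xi$. Its likelihood deficit splits exactly into two nonnegative terms:
$$-\int\log\rho\,dQ^\xi=\underbrace{\int\{1-W(u-\xi)\}\,dH(u)}_{e_1}+\underbrace{\int(\rho-1-\log\rho)\,dQ^\xi}_{e_2}.$$
Since $\rho\le C$ on $I$, we have $e_2\ge c\int(\rho-1)^2\,dQ^\xi$. Testing $\rho-1$ against $y-\xi$ gives
$$e_2\ge c\Big\{\int(\Psi_\xi+\xi)\,dH\Big\}^2.\tag{8}$$

*The design.* Let $X$ be uniform. Apply Lemma 5 with $\varepsilon=1/2$, $q=s$ and $j=\lceil C_\eta m^{1/s}\log m\rceil$. Define the independent random signs
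$$\sigma=\prod_{i<s}(2\sigma_i(X_i)-1),\qquad\tau=2\sigma_s(X_s)-1 .$$
Let $a=c_\eta j^{-\alpha}$. Let $\operatorname{dist}(x)$ be the distance from $x$ to the hyperplanes $x_i\in(2j)^{-1}\mathbb Z$, and set
$$\xi(x)=a(\sigma+\tau)\min\{1,j\operatorname{dist}(x)/\eta\},\qquad P_x=Q^{\xi(x)} .$$
Then $|\xi|\le2a$, and $\xi$ is $(2aj/\eta)$-Lipschitz. So Condition 4 holds for small $c_\eta$, and $\mu\equiv0$. Outside an exceptional set of measure $O(\eta)$, we have $\xi=a(\sigma+\tau)$. We take $m$ so large that $a\le\eta$.

*A competitor.* Toss a fair coin to select $\varsigma\in\{\sigma,\tau\}$. Then use experts $a\varsigma\pm v$ with weights $1/2\mp\vartheta a\varsigma$. This needs $O(j^{s-1})$ leaves, which is at most $m-1$ for large $m$.

Outside the exceptional set, $e_1=Ba^2/2+O(a^3)$ and
$$f_H-p_\xi=-\tfrac12\xi\{k_1+(\vartheta-1/v)k_2\}+O(a^2),$$
where
$$k_1(y)=\tfrac12\{\partial_u\pi(v,y)+\partial_u\pi(-v,y)\},\qquad k_2(y)=\pi(v,y)-\pi(-v,y).$$
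Both functions are odd. Choose $\vartheta$ so that the expression in braces vanishes at $y=\pm2$. Then $e_2=O(\eta^2a^2)$. On the exceptional set, $e_1+e_2=O(a^2)$. The competitor therefore has average deficit at most $(B/2+C\eta)a^2$.

Take $\delta$ small and then $n$ large. By (1) and Lemma 2, with probability at least $1/2$ the network $G=\hat G_m^+\in\Pi_{m+1}$ satisfies
$$\int_\Omega(e_1+e_2)\,dx\le(B/2+C\eta)a^2 .\tag{9}$$

*Every network in $\Pi_{m+1}$ satisfying (9) has a wrong mean.* Let $z(u)=u-v$ for $u\ge0$, and $z(u)=u+v$ for $u<0$. Let $S(u)$ be $z(u)/a$ clipped to $[-2,2]$, and put $r(u)=\min\{1,|z(u)-aS(u)|\}$. For all $u$ and $|\xi|\le2a$,
$$1-W(u-\xi)\ge\tfrac12B(aS-\xi)^2+cr^2-Ca^3,\tag{10}$$
$$|\Psi_\xi(u)+\xi-T_Iu+B(aS-\xi)|\le C(a^2+r).\tag{11}$$
When $|z|$ is below a small constant, these follow from Taylor expansion at $\pm v$. For (10) we also use the strong convexity of $1-W$ there, and the inequality $(z-aS)(aS-\xi)\ge0$. For larger $|z|$, both $1-W(u-\xi)$ and $r$ are bounded below, and the left side of (11) is bounded above.

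Draw $U$ from $G_X$, write $S=S(U)$, and put $t=E\{S(\sigma+\tau)\}$. Each superlevel set of $S^2$, as a function of $u$, is a union of at most three intervals. Since $\sigma\tau=2^s\chi$, Lemma 5 gives $|E(S^2\sigma\tau)|\le\eta$ if the constant in the definition of $j$ is large. By the Cauchy–Schwarz inequality,
$$t^2\le2E(S^2\,1\{\sigma=\tau\})=E\{S^2(1+\sigma\tau)\}\le ES^2+\eta .$$
Therefore $E(S-\sigma-\tau)^2\ge1+(t-1)^2-\eta$. Comparing (9) with (10) yields
$$(t-1)^2\le C\eta,\qquad Er(U)^2+\int_\Omega e_2\,dx\le C\eta a^2 .$$
Now (8) and (11) give
$$\|\mu_{G,I}-B\{aE(S\mid X)-\xi\}\|\le C\sqrt\eta\,a .$$
Taking the inner product with $\sigma+\tau$, we find
$$E\{\mu_{G,I}(X)(\sigma+\tau)\}=Ba(t-2)+O(\sqrt\eta\,a)=-Ba+O(\sqrt\eta\,a).$$
For small $\eta$, this forces $\|\mu_{G,I}\|\ge Ba/2$. Finally, $\hat\mu_{m,I}=(1+\sqrt\delta)\mu_{G,I}$, and $a^2$ has order $m^{-2\alpha/s}(\log m)^{-2\alpha}$. ∎

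## 5 Conclusions

With clipped predictions and moment conditions, maximum likelihood for HME estimates the mean consistently even when the fitted density remains wrong. Assumptions on the response distribution are nevertheless needed for a useful rate. For bounded responses with Lipschitz means, $s\ge2$, $n\ge m^2$ and room for overdispersion, the exact worst-case order after selecting the size is $1/\log\log m$.

The results have three limitations. (i) They concern nearly global maximization over all trees of a given size. We do not treat a preassigned tree shape or the local maxima found by EM. (ii) The distributions in the lower bounds depend on $m$. (iii) The lower bounds require $s\ge2$, and Theorem 3 is proved only for normal experts. The exact rate for a single predictor remains open.
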